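# A short proof that Lemke's method solves the complementarity problems of value-function based games

Claude

*Autonomous unpublished manuscript*

**Abstract** Hao and Pang associated a linear complementarity problem with each of two bilevel games whose objectives contain the value function of a linear program. They proved that Lemke's method solves both problems, assuming a copositive first-level matrix, sign conditions on the coupling between players, feasibility of certain zero vectors, and inequalities on recession cones. This paper gives one short proof of both theorems under weaker hypotheses. The proof tests the complementarity conditions against one explicit vector and obtains an inequality that no secondary ray can satisfy. We also revisit the accompanying existence theorem and the passage from complementarity solutions to equilibria. Each needs a correction, which we justify by an example.

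**Keywords** Noncooperative games · Value functions · Linear complementarity · Lemke's method · Copositivity

**Mathematics Subject Classification** 90C33

## 1 Introduction

Combining competition with hierarchy, games among several leaders are hard to analyze and may have no equilibrium [11]. A tractable case is the shortest-path interdiction game of Sreekumaran et al. [12]. With continuous interdiction, it reduces to a linear complementarity problem (LCP) that Lemke's method [9] solves. Hao and Pang [7] introduced a broad class of related games, in which each player minimizes a first-level cost plus or minus the value of a linear program with piecewise affine objective coefficients. Using the pull-out device of Facchinei, Pang and Scutari [5], they derived one LCP for each sign. Their principal results, Theorems 2 and 3 of [7], give conditions under which Lemke's method solves these LCPs.

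The only earlier proof known to us is the original one, which is written out for the plus sign. It shows that the LCP matrix is copositive and invokes [2, Theorem 4.4.13]. To verify the hypothesis of that theorem, it sets up the homogeneous LCP and estimates separately the contributions of several groups of variables to its solutions. One estimate uses a Farkas-type assumption, and another uses a long chain of inequalities between minima and maxima.

Our proof needs neither the homogeneous LCP, nor these estimates, nor the cited solvability theorem. We write down one vector, built from a feasible second-level point and the values of the epigraph variables at the zero strategy. Testing the complementarity conditions against it gives an inequality that holds along the whole Lemke path. Two coefficients of a quadratic polynomial then rule out a secondary ray. The same lines cover both signs, and the only result we import is the description of how Lemke's method can stop.

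The general tools are classical. Eaves [3] excluded rays by a lower bound on a quadratic function. Evers [4] did so through an auxiliary system of linear inequalities; see also Jones [8]. Testing against a reference point is the usual coercivity argument for complementarity problems [10]. The expansion (9) below is, for the plus sign, the computation behind [7, Proposition 5]. Our contribution is the test vector and the resulting proof.

The paper is organized as follows. Section 2 recalls the games. Section 3 treats the existence theorem [7, Theorem 1], whose last assertion is false for the minus sign and is proved here in corrected form. Section 4 contains the main proof and uses nothing from Sect. 3. Section 5 determines conditions under which the computed solution is an equilibrium, and Sect. 6 concludes.

*Notation.* Inequalities between vectors or matrices are entrywise. A matrix $Q$ is copositive if $x^TQx\ge0$ for all $x\ge0$. The second-level coordinates of all players share one index $j$, and $J_f$ is the set of those belonging to player $f$.

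## 2 Game formulation

Fix a sign $\sigma\in\{+1,-1\}$. Player $f\in\{1,\dots,F\}$ chooses $x^f\in X^f$ to minimize $\theta_f(x)\triangleq\varphi_f(x)+\sigma\psi_f(x)$. Here $x\in\mathbf X\triangleq\prod_fX^f$ and

$$
\psi_f(x)\triangleq\max_{\lambda^f\in\Lambda^f}\ \sum_{j\in J_f}U_j(x)\lambda_j,\qquad 
\Lambda^f\triangleq\{\lambda^f\ge0\mid G^f\lambda^f\le e^f\}\ne\emptyset. \tag{1}
$$

The coefficients are differences of maxima of finitely many affine pieces:

$$
U_j=u_j^+-u_j^-,\qquad u_j^\pm=\max_\ell u_{j\ell}^\pm,\qquad u_{j\ell}^\pm(x)=g_{j\ell}^\pm+C_{j\ell}^\pm x. \tag{2}
$$

To treat both signs together, put $(v,w)\triangleq(u^+,u^-)$ if $\sigma=+1$ and $(v,w)\triangleq(u^-,u^+)$ if $\sigma=-1$, and name the pieces accordingly. Thus $\sigma U_j=v_j-w_j$. A piece is *active* at $x$ if it attains its maximum there.

A profile $x^*\in\mathbf X$ is a *quasi-Nash equilibrium* (QNE) if, for every $f$, the directional derivative of $\theta_f(\bullet,x^{*,-f})$ at $x^{*,f}$ is nonnegative in every feasible direction.

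## 3 The pull-out games and their equilibria

Let each $\pi_j$ range over the probability vectors on the pieces of $w_j$, and define

$$
L_f(x,\lambda,\pi)\triangleq\varphi_f(x)+\sum_{j\in J_f}\lambda_j\Big[v_j(x)-\sum_\ell\pi_{j\ell}w_{j\ell}(x)\Big]. \tag{3}
$$

The *pull-out game* of [7] has three families of players:

- $x^f$ minimizes $L_f$ over $X^f$;
- $\lambda^f$ solves the linear program (1);
- $\pi_j$ maximizes $\sum_\ell\pi_{j\ell}w_{j\ell}(x)$.

Part (a) below is proved as in [7], and we claim no simplification of it.

**Theorem 1** *Suppose that each $X^f$ is nonempty, compact and convex, each $\psi_f$ is finite on $\mathbf X$, and each $\varphi_f$ is continuous on $\mathbf X$ and convex in $x^f$.*

(a) *The pull-out game has a Nash equilibrium.*

(b) *Let $(x^*,\lambda^*,\pi^*)$ be such an equilibrium at which every $w_j$ has exactly one active piece. If $\sigma=-1$, suppose also that each $\lambda^{*,f}$ is the unique maximizer in (1). Then $x^*$ is a QNE.*

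*Proof* (a) A finite maximum in (1) is attained at a vertex, so we may replace $\Lambda^f$ by the convex hull of its vertices. All strategy sets are then nonempty, compact and convex, and all costs are continuous and convex in the player's own variable. Every such game has a Nash equilibrium, by the Debreu–Fan–Glicksberg theorem [6].

(b) The vector $\pi_j^*$ selects the active piece of $w_j$, which stays active near $x^*$. Hence, for $x\in\mathbf X$ near $x^*$,

$$
L_f(x,\lambda^*,\pi^*)=\varphi_f(x)+\sigma\sum_{j\in J_f}U_j(x)\lambda_j^*\le\theta_f(x),
$$

with equality at $x^*$. For $\sigma=+1$, the inequality follows from (1). For $\sigma=-1$, it holds with equality, because the unique optimal vertex stays optimal near $x^*$. Thus $x^{*,f}$, which minimizes the left side, locally minimizes $\theta_f(\bullet,x^{*,-f})$ on $X^f$. □

Theorem 1 of [7] omits the uniqueness of $\lambda^{*,f}$. Without it, a QNE need not exist.

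*Example 1* Let $\sigma=-1$, and let two players choose $x_1,x_2\in[0,1]$. Take $\varphi_1=0$, $\varphi_2=(x_1-x_2)^2$, $\psi_2=0$ and

$$
\psi_1(x)=\max\{(x_1-x_2)\lambda_1+(x_2-x_1)\lambda_2\mid\lambda\ge0,\ \lambda_1+\lambda_2\le1\}=|x_1-x_2|.
$$

All coefficients are affine, so the condition on active pieces holds everywhere. Player 2 is stationary only when $x_2=x_1$. At such a point, $\theta_1=-|x_1-x_2|$ has a feasible descent direction. Hence there is no QNE. □

## 4 Solution by Lemke's method

From now on, $X^f=\{x^f\ge0\mid A^fx^f\le b^f\}$ and

$$
\varphi_f(x)=\Big(q^f+\sum_{f'\ne f}Q^{ff'}x^{f'}\Big)^Tx^f+\tfrac12(x^f)^TQ^{ff}x^f.
$$

Let $q,b,e$ be the stacked vectors, let $Q=[Q^{ff'}]$, and let $A,G$ be block diagonal with blocks $A^f,G^f$.

### 4.1 The two LCPs

Define vectors $p,r$ and matrices $P,R$ by

$$
(p+Px)_{jk}=v_{jk}(x)-v_{j1}(x)\quad(k\ge2),\qquad (r+Rx)_{j\ell}=v_{j1}(x)-w_{j\ell}(x)\quad(\ell\ge1). \tag{4}
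$$

Obtain $P_0,R_0$ from $P,R$ by keeping, in each row with $j\in J_f$, the coefficients of $x^f$ and setting the others to zero. Let $D,E$ be the summation matrices given by $(D\zeta)_j=\sum_{k\ge2}\zeta_{jk}$ and $(E\eta)_j=\sum_\ell\eta_{j\ell}$. The problem to be solved is $0\le z\perp a+Mz\ge0$, where

$$
z=\begin{pmatrix}x\\ \alpha\\ s\\ \zeta\\ \eta\\ \beta\end{pmatrix},\quad
a=\begin{pmatrix}q\\ b\\ 0\\ -p\\ -\sigma r\\ e\end{pmatrix},\quad
M=\begin{bmatrix}
Q&A^T&0&P_0^T&R_0^T&0\\
-A&0&0&0&0&0\\
0&0&0&-D&E&0\\
-P&0&D^T&0&0&0\\
-\sigma R&0&-\sigma E^T&0&0&E^TG^T\\
0&0&0&0&-GE&0
\end{bmatrix}. \tag{5}
$$

For $\sigma=+1$, this is system (17) of [7], with $(s,\zeta,\eta)=(s^+,\widehat\eta^{\,+},\widehat\eta^{\,-})$. For $\sigma=-1$, it is system (22) there, with $(s,\zeta,\eta)=(s^-,\widehat\eta^{\,-},\widehat\eta^{\,+})$.

**Assumption C** $\ P\le P_0$ and $\sigma R\le R_0$.

This is Assumption C$^+$ or C$^-$ of [7], according to the sign. The first inequality is their part (b): the rivals' coefficients in $v_{jk}$ are at most those in $v_{j1}$. The second is their part (a). For $\sigma=+1$, it says that the rivals' coefficients in $R$ are nonpositive, and for $\sigma=-1$, it says that $R\ge0$.

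### 4.2 Termination

Given a covering vector $d>0$, Lemke's method follows a piecewise linear path of solutions $(z,\tau)$ of

$$
0\le z\perp a+\tau d+Mz\ge0,\qquad\tau\ge0. \tag{6}
$$

It returns $z=0$ if $a\ge0$, and otherwise stops as soon as $\tau=0$. As usual, degeneracy is resolved lexicographically. We use the following fact, which holds for every $a$ and $M$; see [9], [2, Sects. 4.4 and 4.9], or the summary in [1, Sect. 2].

> After finitely many pivots, the method either solves the LCP or reaches a *secondary ray*. This is a half-line $(z^0+t\tilde z,\ \tau_0+t\tilde\tau)$, $t\ge0$, of solutions of (6), with $\tau_0>0$, $\tilde\tau\ge0$ and $0\ne\tilde z\ge0$.

Define

$$
\bar s_j\triangleq v_j(0)-v_{j1}(0)=\max\{0,\max_{k\ge2}p_{jk}\},\qquad h_j\triangleq\bar s_j+\max_\ell\,\sigma r_{j\ell}. \tag{7}
$$

Throughout, a maximum or minimum over an empty set of indices $k\ge2$ is read as zero.

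**Theorem 2** *Suppose that $Q$ is copositive, Assumption C holds, and $b\ge0$. Let $\bar\eta\ge0$ satisfy $GE\bar\eta\le e$, with $\bar\eta=0$ if $\sigma=-1$, and put $c\triangleq q+R^T\bar\eta$. Suppose that*

$$
\begin{aligned}
[\,x\ge0,\ Ax\le0,\ x^TQx=0\,]\ &\Rightarrow\ c^Tx\ge0,\\
[\,\lambda\ge0,\ G\lambda\le0\,]\ &\Rightarrow\ h^T\lambda\le0.
\end{aligned} \tag{8}
$$

*Then, for every $d>0$, Lemke's method solves the LCP (5) in finitely many pivots.*

*Proof* After the skew-symmetric blocks of $M$ cancel, Assumption C gives, for $z\ge0$,

$$
z^TMz=x^TQx+\zeta^T(P_0-P)x+\eta^T(R_0-\sigma R)x+(1-\sigma)s^TE\eta\ \ge\ x^TQx. \tag{9}
$$

Take the test vector $\bar z\triangleq(0,0,\bar s,0,\bar\eta,0)\ge0$. Reading off the third and fifth block rows of $M$, and using $\sigma\bar\eta=\bar\eta$ and (7), we get

$$
\begin{aligned}
a-M^T\bar z&=\big(c,\ b,\ E\bar\eta,\ D^T\bar s-p,\ -\sigma r-E^T\bar s,\ e-GE\bar\eta\big)\\
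&\ge\big(c,\ 0,\ 0,\ 0,\ -E^Th,\ 0\big).
\end{aligned} \tag{10}
$$

Every solution of (6) satisfies $(z-\bar z)^T(a+\tau d+Mz)\le0$, that is,

$$
\tau d^T(z-\bar z)+z^TMz+(a-M^T\bar z)^Tz\le a^T\bar z.
$$

By (9) and (10), it therefore satisfies

$$
\tau d^T(z-\bar z)+x^TQx+c^Tx-h^TE\eta\ \le\ a^T\bar z. \tag{11}
$$

Suppose that there is a secondary ray. Along it, the left side of (11) is a polynomial in $t$ that is bounded above for $t\ge0$. Its $t^2$-coefficient is $\tilde\tau d^T\tilde z+\tilde x^TQ\tilde x$, a sum of two nonnegative terms, so both terms vanish. Since $d^T\tilde z>0$, we have $\tilde\tau=0$. The second and last block rows of (6), which hold for all $t\ge0$, now give $A\tilde x\le0$ and $GE\tilde\eta\le0$. Thus (8) applies to $\tilde x$ and $E\tilde\eta$.

Delete the nonnegative term $x^TQx$ from (11). The remaining left side is affine in $t$, with slope

$$
\tau_0d^T\tilde z+c^T\tilde x-h^TE\tilde\eta\ \ge\ \tau_0d^T\tilde z\ >\ 0.
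$$

It cannot be bounded above. Hence there is no secondary ray. □

### 4.3 The theorems of Hao and Pang

In our notation, the hypotheses in [7] involve the cone $\mathcal K\triangleq\{x\ge0\mid Ax\le0,\ (Q+Q^T)x\ge0\}$ and the numbers

$$
B_j\triangleq\min_\ell\max(-\sigma r_{j\ell},0)+\min_\ell\min(-\sigma r_{j\ell},0)+\min_{k\ge2}\min(-p_{jk},0).
$$

**Corollary 1** ([7, Theorems 2 and 3]) *Suppose that $Q$ is copositive, Assumption C holds, $0\in\mathbf X$, and $q^Tx\ge0$ on $\mathcal K$. Suppose that, for every $f$,*

$$
[\,\lambda^f\ge0,\ G^f\lambda^f\le0\,]\ \Rightarrow\ \sum_{j\in J_f}B_j\lambda_j\ge0.
$$

*If $\sigma=+1$, assume that $Rx\ge0$ on $\mathcal K$. If $\sigma=-1$, assume that $e\ge0$. Then Lemke's method solves the LCP (5) in finitely many pivots.*

*Proof* We have $b\ge0$ because $0\in\mathbf X$. The first two terms of $B_j$ are the positive and negative parts, taken with sign, of $\min_\ell(-\sigma r_{j\ell})$, and the third is $-\bar s_j$. Hence $B_j=-h_j$, which gives the second implication in (8).

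If $\sigma=-1$, take $\bar\eta=0$. If $\sigma=+1$, take any $\bar\eta\ge0$ with $E\bar\eta\in\prod_f\Lambda^f$. In both cases, $c^Tx=q^Tx+\bar\eta^TRx\ge0$ on $\mathcal K$. Finally, an $x\ge0$ with $x^TQx=0$ minimizes this form over the orthant, so its gradient $(Q+Q^T)x$ is nonnegative. This gives the first implication in (8), and Theorem 2 applies. □

*Remark 1* Theorem 2 of [7] also assumes that $\beta^f\ge0$ and $(G^f)^T\beta^f\ge0$ imply $(e^f)^T\beta^f\ge0$. By Farkas' lemma, this restates $\Lambda^f\ne\emptyset$. Our Theorem 2 weakens the other hypotheses in two ways. First, $\mathcal K$ is replaced by its subset on which $x^TQx=0$. Second, the inequalities $q^Tx\ge0$ and $Rx\ge0$ are replaced by one nonnegative combination of them. In particular, $Rx\ge0$ can be dropped whenever $e\ge0$. □

## 5 From the computed solution to an equilibrium

The theorems of Sect. 4 concern the LCP, and some care is needed in returning to the game. Suppose that $\sigma=-1$ and $e\ge0$, and let $(x,\alpha)$ satisfy the Karush–Kuhn–Tucker (KKT) conditions of the game with all $\psi_f$ deleted. Setting $\zeta,\eta,\beta$ to zero and taking $s$ large then solves (5), although the second level has been ignored. Lemke's method avoids such inflated values of $s$.

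**Proposition 1** *Suppose that each $Q^{ff}$ is symmetric positive semidefinite, and that either $\sigma=-1$ or every $w_j$ has only one piece. Let $z$ be a solution returned by Lemke's method with $d>0$, and put $\lambda=E\eta$. Put $\pi_{j\ell}=\eta_{j\ell}/\lambda_j$ if $\lambda_j>0$, and otherwise let $\pi_j$ select an active piece of $w_j$. Then $(x,\lambda,\pi)$ is a Nash equilibrium of the pull-out game.*

*Proof* Write $S_j(x)\triangleq v_j(x)-v_{j1}(x)\ge0$. Consider a solution of (6) with $\tau>0$. If $s_j>0$, complementarity in the third block row forces $(D\zeta)_j>0$. Some $\zeta_{jk}$ is then positive, and the fourth block row gives $s_j<(p+Px)_{jk}$. Thus $s\le S(x)$ whenever $\tau>0$. The returned solution is zero or a limit of such points, so it also satisfies $s\le S(x)$. The fourth block row at $\tau=0$, together with $s\ge0$, gives $s=S(x)$.

The fifth block row now reads

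$$
0\le\eta_{j\ell}\perp(G^T\beta)_j-\sigma\big(v_j(x)-w_{j\ell}(x)\big)\ge0.
$$

In either of the assumed cases, $\sigma(v_j(x)-w_{j\ell}(x))\le U_j(x)$, with equality exactly for the active pieces. Hence $G^T\beta\ge U(x)$. Moreover, $\eta_{j\ell}>0$ implies that piece $\ell$ is active and $(G^T\beta)_j=U_j(x)$. So $\pi_j$ is optimal. Together with the last block row, these are also the primal–dual optimality conditions for $\lambda^f$ in (1).

The first four block rows are the KKT conditions of the convex programs

$$
\underset{x^f\in X^f,\ (s_j)_{j\in J_f}}{\text{minimize}}\ \ \varphi_f(x)+\sum_{j\in J_f}\sum_\ell\eta_{j\ell}\big(s_j+v_{j1}(x)-w_{j\ell}(x)\big)
$$

subject to $s_j\ge0$ and $s_j\ge(p+Px)_{jk}$ for $k\ge2$. Eliminating $s$ shows that $x^f$ minimizes $L_f$. □

The restriction for $\sigma=+1$ cannot be removed, because the fifth block row then selects a smallest piece of $w_j$ instead of a largest one.

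*Example 2* Take $\sigma=+1$, one player, $X=\Lambda=[0,1]$, $\varphi(x)=x/2$, $u^+=0$ and $u^-=\max(x-2,1)$. The hypotheses of Corollary 1 hold. Since $U=-1$ on $X$, every pull-out equilibrium has $\lambda=0$ and $x=0$.

In (5), the rows of $\eta_1$ and $\eta_2$ are $\beta-s+x-2\ge0$ and $\beta-s+1\ge0$. As $x\le1$, the first gives $\beta>s$. Complementarity then yields $\eta_2=0$ and $\eta_1=1$. The row of $x$ becomes $\alpha-\tfrac12\ge0$, which forces $x=1$. Thus no solution of the LCP gives an equilibrium, and the correspondence asserted in [7, Lemma 1] fails here. □

## 6 Conclusion

Both termination theorems of Hao and Pang follow, under weaker hypotheses, from the single inequality (11). When the first-level costs are convex in the players' own variables, the computed solution gives a pull-out equilibrium for the minus sign, and also for the plus sign if each $u_j^-$ is affine. For the plus sign with several pieces in $u_j^-$, Lemke's method still solves the LCP under the stated hypotheses, but computing an equilibrium calls for a different formulation, which we have not supplied.
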